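\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\hs}{\hat{\sigma}}

\title{Sparsifying Linear Threshold Networks for All Seed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every linear threshold network on $n$ vertices has a reweighted subnetwork with $O(n\eps^{-3}\log^8 n)$ arcs that preserves the influence of all $2^n$ seed sets within a factor $1\pm\eps$. The network may have cycles and arbitrary weights, and the diffusion may run for any number of steps. To our knowledge, no summary of subquadratic size with this guarantee was known. General coverage functions do not have one.

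The subnetwork is obtained by a simple sampling rule. It can be built in five MapReduce rounds with near-linear memory per machine, or in polylogarithmically many semi-streaming passes. A slightly larger one can be built in almost linear time. Influence maximization under any constraint then reduces to an instance that fits on one machine. For acyclic networks the size improves to $\tO(n/\eps^2)$, which is optimal up to logarithmic factors. Finally, we show that the independent cascade model has no near-linear summary of this kind, even on undirected graphs with $O(n)$ live edges in expectation.
\end{abstract}

\section{Introduction}

Bateni, Esfandiari and Mirrokni~\cite{BEM16,BEM17} showed that a maximum $k$-cover instance with $n$ sets can be shrunk to $\tO(n)$ edges in a constant number of distributed rounds, and then solved on one machine. One of their motivating applications is influence maximization, which they model by multi-hop dominating sets.

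Two obstacles separate that result from a general way to compress influence networks. First, the sketch is built from an explicit set system, whereas the influence function of a stochastic diffusion is a coverage function on an implicit, exponentially large ground set. Second, the sketch retains only the optimum under a given cardinality constraint. It does not give the value of an arbitrary solution, and its guarantee is lost if seeds acquire costs or become unavailable. For general coverage functions the second obstacle cannot be removed, because approximating all values takes quadratically many bits~\cite{CGKPTT}. We remove both obstacles for the linear threshold model, one of the two basic diffusion models of Kempe, Kleinberg and Tardos~\cite{KKT}.

\paragraph{Problem Formulation}
A \emph{linear threshold network} has a set $V$ of $n$ vertices and $m$ weighted arcs. We write $P(v,u)\ge0$ for the weight of the arc from $u$ to $v$, and require $\sum_u P(v,u)\le 1$. Every vertex draws an independent uniform threshold in $[0,1]$. Initially a seed set $S$ is active, and a vertex becomes active when the weight it receives from active vertices reaches its threshold. The \emph{influence} $\sigma(S)$ is the expected number of vertices that are eventually active.

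An \emph{$\eps$-sketch} of $P$ is a linear threshold network $\tilde P$ on $V$ that uses only arcs of $P$, possibly with new weights, and whose influence function satisfies
\[
(1-\eps)\,\sigma(S)\le \ts(S)\le(1+\eps)\,\sigma(S)\qquad\text{for all }S\subseteq V .
\]
This is the analogue for influence of a cut sparsifier~\cite{BK}.

\paragraph{MapReduce Model}
The arcs are spread over machines that compute and exchange messages in synchronous rounds. As in~\cite{BEM16}, we measure the number of rounds and the \emph{load}, which is the largest amount of data handled by a machine in a round. A weight occupies one word.

\paragraph{RAM and Streaming Models}
In the RAM model we have adjacency lists, and arithmetic and random numbers have unit cost. In the streaming model the arcs arrive in arbitrary order, and we measure space and passes.

\paragraph{Our Contributions}
Our main result is that every linear threshold network has an $\eps$-sketch with $\tO(n/\eps^3)$ arcs (Theorem~\ref{thm:main}). Roughly, the arc from $u$ to $v$ is kept with probability proportional to
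\[
P(v,u)\,\bigl(1+\sigma(v)/\sigma(u)\bigr),
\]
so the algorithm needs only crude estimates of the $n$ singleton influences. We obtain these estimates in MapReduce (Section~\ref{sec:dist}), in the RAM model (Section~\ref{sec:ram}) and in streams (Section~\ref{sec:stream}). Section~\ref{sec:lower} gives the lower bounds. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\caption{Summaries of coverage and influence functions. Lower bounds are in bits.}\label{tab}
\medskip
\begin{tabular}{llll}
\hline
Function & Credit & What is preserved & Size\\
\hline
coverage & \cite{BEM16} & the optimum for one $k$ & $\tO(n/\eps^3)$\\
influence & \cite{CDPW} & each fixed set, with high probability & $\tO(n/\eps^2)$\\
coverage & \cite{CGKPTT} & all sets & $\tilde\Omega(n^2)$\\
\hline
linear threshold & Here & all sets & $\tO(n/\eps^3)$\\
acyclic linear threshold & Here & all sets & $\tilde\Theta(n/\eps^2)$\\
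undirected independent cascade & Here & all sets & $n^{1+\Omega(1)}$\\
\hline
\end{tabular}
\end{table}

One sketch serves every optimization problem over seed sets, including problems chosen after seeing the sketch. For any family of feasible sets, an $\alpha$-approximate maximizer of $\ts$ is a $(1-2\eps)\alpha$-approximate maximizer of $\sigma$. This covers cardinality, knapsack and matroid constraints. Likewise, a cheapest set with $\ts(S)\ge(1-\eps)Q$ has influence at least $(1-2\eps)Q$, and costs no more than any set of influence $Q$.

The proof rests on a structural fact. Every seed set has a subset with almost the same influence whose singleton influences sum to only a polylogarithmic multiple of that influence (Lemma~\ref{lem:core}). It therefore suffices to make the error on each set small relative to the sum of its singleton influences, and we show that sampling achieves this (Lemma~\ref{lem:class}).

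\paragraph{Further Related Work}
Sparsification of influence networks was proposed by Mathioudakis et al.~\cite{MBCGU}, who select arcs to explain observed cascades. Ohsaka et al.~\cite{OSFK} contract vertices instead. Neither method guarantees near-linear size together with small relative error on all sets.

Reverse sampling~\cite{BBCL} solves cardinality-constrained influence maximization. Seddighin~\cite{Sed} and Zhang~\cite{Zha} recently made its running time near-linear for every $k$. Sadeh, Cohen and Kaplan~\cite{SCK} bound the number of simulations needed for maximization, and observe that relative error can require $\Omega(n)$ simulations even for one seed. The oracles of Cohen et al.~\cite{CDPW} answer each fixed query with high probability; a union bound over all sets makes them quadratic in size.

In an acyclic network, influence is a hitting probability of a Markov chain, and that case can also be approached through sparsifiers of Eulerian digraphs~\cite{CKP}. The main difficulty is the presence of cycles. Influence is then a sum over self-avoiding paths and is \#P-hard to compute~\cite{CYZ}.

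We borrow several standard tools. Lemma~\ref{lem:two} uses the loop-erasure decomposition of a Markov chain~\cite{LL}. Lemma~\ref{lem:table} combines stacks of random choices, as in~\cite{Wil}, with Hoeffding's averaging argument for $U$-statistics~\cite{Hoe}; feeding reverse searches from per-vertex samples is also discussed in~\cite{SCK}. The auxiliary sample in Lemma~\ref{lem:class} is in the spirit of Maurey's empirical method~\cite{Pis}.

\paragraph{More Notation}
We assume that $n$ exceeds an absolute constant, and put $\ell=\ln(en)$. We write $\sigma(v)$ for $\sigma(\{v\})$, so $1\le\sigma(v)\le n$, and we set
\[
P(v,H)=\sum_{u\in H}P(v,u),\qquad \pi(K)=\sum_{v\in K}\sigma(v),\qquad \sigma(K'\mid K)=\sigma(K')-\sigma(K)\quad(K\subseteq K').
\]

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$, killed at $v$ with probability $1-P(v,V)$. It moves against the arcs. The \emph{walk} $R$ is its longest prefix with no repeated vertex. Unless a start is specified, $X_0$ is uniform in $V$. By~\cite{KKT}, the final active set has the following law: every $v$ independently picks at most one parent, picking $u$ with probability $P(v,u)$, and a vertex is active if following parents from it leads to $S$. Hence
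\begin{equation}\label{eq:walk}
\sigma(S)=n\Pr[R\cap S\ne\emptyset]=\sum_{\gamma\in\Gamma(S)}P(\gamma).
\end{equation}
Here the \emph{weight} $P(\gamma)$ of a path is the product of its transition probabilities. A path \emph{arrives at} $S$ if its last position is its only position in $S$, and $\Gamma(S)$ is the set of self-avoiding paths that arrive at $S$.

The \emph{fresh walk} $R^{(t)}$ is the longest prefix of $X_t,X_{t+1},\dots$ with no repeated vertex. Given the chain up to time $t$, it is distributed as a walk started at $X_t$. If $R$ includes time $t$, then the part of $R$ from time $t$ on is a prefix of $R^{(t)}$.

\section{Distributed Algorithms}\label{sec:dist}

It is tempting to let each vertex keep a few incoming arcs, sampled by weight. This fails because the number of arcs that a vertex needs depends on how many others it influences. In fact every one-pass rule fails.

\begin{theorem}\label{thm:onepass}
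A one-pass streaming algorithm that outputs a $\frac17$-sketch with probability $2/3$ needs $\Omega(n^2)$ bits of space.
\end{theorem}
\begin{proof}
Split $V$ into parts $A,B,F$ of size $t=n/3$. Alice has a matrix $Y\in\{0,1\}^{B\times A}$ and streams the weights $P(b,a)=Y_{ba}/t$. She sends Bob the memory state and the column sums of $Y$. Bob has a pair $(b,a)$ and streams $P(f,b)=1$ for all $f\in F$. Now $\sigma(a)=1+\frac1t\sum_{b'}Y_{b'a}+Y_{ba}\le3$, so the sketch determines $Y_{ba}$. The one-way randomized complexity of retrieving one of $t^2$ bits is $\Omega(t^2)$~\cite{KNR}.
\end{proof}

Algorithm~\ref{alg:sample} therefore uses global information. Numbers $\hs(v)$ are \emph{$\kappa$-estimates} if $\sigma(v)/\kappa\le\hs(v)\le\kappa\sigma(v)$ for all $v$. By clipping, we may assume that they lie in $[1,n]$.

\begin{algorithm}[ht]
\caption{Construction of the sketch}\label{alg:sample}
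\textbf{Input:} A network $P$, estimates $\hs$, and a number $L$.\\
\textbf{Output:} A network $\tilde P$. If $L>n$, return $P$ itself.
\begin{enumerate}
\item For $0\le j<J=\lfloor\log_2n\rfloor+1$, let $H_j=\{u:2^j\le\hs(u)<2^{j+1}\}$.
\item For every $v$ and $j$ with $P(v,H_j)>0$, draw
\[
N_{v,j}=\bigl\lceil L\bigl(1+\hs(v)P(v,H_j)/2^j\bigr)\bigr\rceil
\]
independent vertices $u\in H_j$, with probabilities $P(v,u)/P(v,H_j)$.
\item Starting from $\tilde P=0$, add $P(v,H_j)/N_{v,j}$ to $\tilde P(v,u)$ for each such draw.
\end{enumerate}
\end{algorithm}

The algorithm preserves the total weight entering each vertex, so $\tilde P$ is a linear threshold network.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Given $\eps\in(0,\frac12]$ and $\kappa$-estimates, Algorithm~\ref{alg:sample} with $L=C\kappa^2\eps^{-3}\ell^7$ returns a network with $O(\kappa^4n\eps^{-3}\ell^8)$ arcs, which is an $\eps$-sketch with probability at least $1-n^{-2}$. If $P$ is acyclic, then $L=C\kappa^2\eps^{-2}\ell^8$ suffices and gives $O(\kappa^4n\eps^{-2}\ell^9)$ arcs.
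\end{theorem}

Taking $\kappa=1$ gives the existence statement in the abstract. The proof combines Lemmas~\ref{lem:core} and~\ref{lem:class}. Both need to control the dependence of a walk on its past, so we begin there.

\subsection{Restarting a Walk}

A path $(x_0,\dots,x_t)$ is \emph{two-piece} if $(x_0,\dots,x_s)$ and $(x_s,\dots,x_t)$ are both self-avoiding for some $s$. The next lemma says that letting a walk forget its past once gains only a logarithmic factor, however small the chance of reaching $S$ is.

\begin{lemma}\label{lem:two}
For nonempty $S$, the two-piece paths that arrive at $S$ have total weight at most $\ell\,\sigma(S)$.
\end{lemma}
\begin{proof}
Let $\gamma=(\gamma_0,\dots,\gamma_t)\in\Gamma(S)$ have positive weight, and let $i<t$. An \emph{admissible loop} at $\gamma_i$ starts at $\gamma_i$, ends at its first return to $\gamma_i$, and avoids $S\cup\{\gamma_0,\dots,\gamma_{i-1}\}$. Let $\rho_i(\gamma)$ be the total weight of these loops, and let $\rho(\gamma)=\sum_i\rho_i(\gamma)$.

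Insert a finite sequence of admissible loops at each $\gamma_i$. The resulting path arrives at $S$, and it determines $\gamma$ and the loops. Indeed, the loops at $\gamma_0$ end at the last visit to $\gamma_0$, the next vertex is $\gamma_1$, and so on. The paths that arrive at $S$ from a fixed start have total weight at most $1$. Therefore
\[
n\ \ge\ \sum_\gamma P(\gamma)\prod_i\sum_{k\ge0}\rho_i(\gamma)^k\ \ge\ \sum_\gamma P(\gamma)e^{\rho(\gamma)} .
\]
By \eqref{eq:walk}, the numbers $P(\gamma)/\sigma(S)$ sum to $1$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_\gamma P(\gamma)\rho(\gamma)\le\sigma(S)\ln\frac n{\sigma(S)}\le\sigma(S)\ln n .
\end{equation}

Now let $(x_0,\dots,x_t)$ be a two-piece path, split at $s$, that arrives at $S$ and is not self-avoiding. Let $a$ be the first index whose vertex occurs again. That vertex occurs exactly once more, at an index $b$, and $a<s<b<t$. The vertices before index $a$ occur only once, and $(x_b,\dots,x_t)$ is self-avoiding. So the path is a member of $\Gamma(S)$ with the single admissible loop $(x_a,\dots,x_b)$ inserted. By \eqref{eq:jensen} such paths weigh at most $\sigma(S)\ln n$. The self-avoiding paths contribute another $\sigma(S)$.
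\end{proof}

Fix $H\subseteq V$. The \emph{excursion} from $u$ follows the chain from $u$ until the chain is killed, is about to repeat a vertex outside $H$, or is about to step into $H$. In the last case the excursion \emph{exits} at its last vertex. An excursion records its vertices and whether it exits, but not which vertex of $H$ would come next. We also use a symbol $o$, with $\sigma(o)=n$; the excursion from $o$ is the excursion from a uniformly random vertex. Let $a(h,v)$ be the probability that the excursion from $h$ contains $v$.

\begin{lemma}\label{lem:exc}
For all $H\subseteq V$ and $v\in V$,
\[
\sigma(v)\le\sum_{h\in H\cup\{o\}}\sigma(h)\,a(h,v)\le3\ell\,\sigma(v).
\]
\end{lemma}
\begin{proof}
The term of $o$ is the weight of the paths in $\Gamma(\{v\})$ that avoid $H$ after their first vertex, so it is at most $\sigma(v)$. If $v\in H$, the remaining terms sum to $\sigma(v)$ and we are done.

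Let $v\notin H$. The remaining terms give the weight of all concatenations of a self-avoiding path ending at some $h\in H$ with a self-avoiding path from $h$ to $v$ that does not return to $H$. Each concatenation is counted once, because it splits at its last position in $H$. Every path in $\Gamma(\{v\})$ that meets $H$ is among them, which proves the lower bound.

Concatenations whose first piece avoids $v$ weigh at most $\ell\sigma(v)$ by Lemma~\ref{lem:two}. Each of the others is a path in $\Gamma(\{v\})$ followed by a first-return loop at $v$, so together they weigh at most $\sigma(v)$. The whole sum is at most $(\ell+2)\sigma(v)$.
\end{proof}

\subsection{Nearly Additive Subsets}

\begin{lemma}\label{lem:core}
For every $S\subseteq V$ and $\delta\in(0,\frac12]$ there is $K\subseteq S$ with
\[
\sigma(K)\ge(1-\delta)\,\sigma(S)\qquad\text{and}\qquad\pi(K)=O(\ell^2\delta^{-2})\,\sigma(S).
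\]
If $P$ is acyclic, the second bound improves to $O(\ell\delta^{-1})\,\sigma(S)$.
\end{lemma}
\begin{proof}
Assume $S\ne\emptyset$. Let $e_K(v)$ be the probability that the walk started at $v$ misses $K$.

\emph{Step 1. For each $\eta\in(0,\frac14]$ there is $K\subseteq S$ with $e_K(v)\le2\eta$ for all $v\in S$, and $\pi(K)=O(\ell/\eta)\,\sigma(S)$.}

If $R$ reaches $v\in K$ and the fresh walk from there misses $K\setminus\{v\}$, then $v$ is the last vertex of $K$ on $R$. Hence every $K$ satisfies
\begin{equation}\label{eq:last}
\sigma(K)\ge\sum_{v\in K}\sigma(v)\,e_{K\setminus\{v\}}(v).
\end{equation}
For $x\in[0,1]^S$, let $K_x$ contain each $v$ independently with probability $x_v$, and let $\phi_v(x)=\Ex\,e_{K_x\setminus\{v\}}(v)$. Consider the continuous map that replaces each $x_v$ by $x_v+\phi_v(x)-\eta$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $x$. At this point,
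\[
x_v>0\ \Rightarrow\ \phi_v(x)\ge\eta,\qquad\qquad x_v<1\ \Rightarrow\ \phi_v(x)\le\eta .
\]
The first implication and \eqref{eq:last} give $\sigma(S)\ge\sum_vx_v\sigma(v)\phi_v(x)\ge\eta\,\Ex\,\pi(K_x)$. The second gives $\Ex\,e_{K_x}(v)=(1-x_v)\phi_v(x)\le\eta$ for all $v\in S$.

Let $K$ be the union of $t=\lceil\log_2(4n)\rceil$ independent copies of $K_x$. Adding vertices to $K$ can only decrease $e_K$. So by Markov's inequality, each $v\in S$ has $e_K(v)>2\eta$ with probability at most $2^{-t}\le1/(4n)$. Also $\pi(K)\le2t\sigma(S)/\eta$ with probability at least $1/2$. Some outcome has all the required properties.

In an acyclic network no vertex repeats, so the Markov property gives $\sigma(S\mid K)\le2\eta\,\sigma(S)$. Taking $\eta=\delta/2$ finishes that case.

\emph{Step 2. The general case.} Put $\eta'=\delta/(4\ell)$ and $\eta=\delta\eta'/4$, and take $K$ from Step~1. Let $D=\{v\in V:e_K(v)\le\eta'\}$, so that $\emptyset\ne K\subseteq S\subseteq D$. Extend a path of $\Gamma(D)$ by a self-avoiding path that arrives at $K$. The extensions of each path weigh at least $1-\eta'\ge\frac12$ times its weight, and they are distinct two-piece paths arriving at $K$. Lemma~\ref{lem:two} gives $\sigma(D)\le2\ell\sigma(K)$.

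For $v\in S$, let $q(v)$ be the probability that the walk from $v$ visits a vertex outside $D$ without having met $K$. From the first such vertex, the fresh walk misses $K$ with probability more than $\eta'$, and then the walk from $v$ misses $K$ too. Thus $q(v)\le e_K(v)/\eta'\le2\eta/\eta'$.

Suppose that $R$ meets $S$ but misses $K$. Let $a\le b$ be its first times in $D$ and in $S$. There are two cases.
\begin{itemize}
\item $R^{(a)}$ misses $K$. This event has probability at most $\eta'\sigma(D)/n$.
\item $R^{(a)}$ meets $K$, first at time $c$. Then $R$ was ended by a repetition $X_d=X_i$ with $i<d$ and $b<d\le c$. Since $X_a,\dots,X_c$ are distinct, we have $i<a$, and so $X_d\notin D$. Thus $R^{(b)}$ leaves $D$ before meeting $K$. This event has probability at most $(2\eta/\eta')\,\sigma(S)/n$.
\end{itemize}
Therefore $\sigma(S\mid K)\le(2\ell\eta'+2\eta/\eta')\,\sigma(S)=\delta\,\sigma(S)$. Finally $\eta=\delta^2/(16\ell)$ gives the bound on $\pi(K)$.
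\end{proof}

\subsection{Sampling One Class of Arcs}

Walks in $\tilde P$ reuse the same sampled arcs, and they can be very long. We compare them with independent walks in $P$ through a general lemma.

Consider a randomized procedure with finitely many possible transcripts. It has its own coins and access to distributions $Q_i$, $i\in I$, called \emph{sources}. In one run it draws from each source at most once, and it draws from source $i$ with probability $q_i$. A \emph{table} $Z$ consists of a multiset of $N_i\ge1$ independent draws from each $Q_i$. For a function $g$ of the transcript, let $\mu(g)$ be its expectation. Let $\mu_Z(g)$ be its expectation when each $Q_i$ is replaced by the uniform distribution on its multiset.

\begin{lemma}\label{lem:table}
\begin{enumerate}
\item[(a)] The average of $\mu_Z(g)$ over $Z$ is $\mu(g)$.
\item[(b)] Let $N\ge1$ be an integer, and suppose $N_i\ge\max\{6Nq_i,\tau\}$ for all $i$. Let $\mathcal G$ be a finite family of $[0,1]$-valued functions, each with a cost $c(g)>0$. There is a function $\xi(Z)\ge0$ with $\Ex\,\xi\le|I|2^{-\tau}+2\sum_{g\in\mathcal G}e^{-c(g)}$ such that, for all $Z$, $g\in\mathcal G$ and $\lambda\in(0,1]$,
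\[
|\mu_Z(g)-\mu(g)|\le\lambda\mu(g)+\frac{2c(g)}{\lambda N}+\xi(Z).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Give each source an infinite stack of independent draws, and let $Z$ record the multiset of the first $N_i$ entries of stack $i$. Run the procedure $N$ times with independent coins, always taking the next unused entry of a stack. The transcripts $W_1,\dots,W_N$ are independent and have the original law. Given $Z$, the first $N_i$ entries of each stack are in uniformly random order, independently across stacks. Hence $\Ex[g(W_1)\mid Z]=\mu_Z(g)$, which proves (a).

Let $B$ be the event that some stack $i$ is used more than $N_i$ times. The number of uses is binomial with mean $Nq_i\le N_i/6$, so the Chernoff bound gives $\Pr[B]\le\sum_i2^{-N_i}\le|I|2^{-\tau}$.

Fix $Z$ and a tuple of transcripts that uses each stack $i$ at most $N_i$ times. Its conditional probability is a product of coin probabilities and of one factor per stack. That factor is the probability that a random ordering of a multiset begins with a prescribed sequence, and it does not depend on the order of the sequence. So permuting the transcripts preserves the conditional probability. It follows that $\Ex[g(W_t)\mathbf 1_{\bar B}\mid Z]$ does not depend on $t$. With $\bar g=\frac1N\sum_tg(W_t)$, we get
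\[
\bigl|\mu_Z(g)-\Ex[\bar g\mid Z]\bigr|\le\Pr[B\mid Z].
\]

By Bernstein's inequality, with probability at least $1-2e^{-c(g)}$,
\[
|\bar g-\mu(g)|\le\sqrt{\frac{2\mu(g)c(g)}N}+\frac{2c(g)}{3N}\le\lambda\mu(g)+\frac{2c(g)}{\lambda N}\quad\text{for all }\lambda\in(0,1].
\]
Let $B'$ be the event that this fails for some $g\in\mathcal G$. Then $\xi(Z)=\Pr[B\mid Z]+\Pr[B'\mid Z]$ has the required properties.
\end{proof}

A direct union bound over seed sets would charge every seed the same cost. That is too much for seeds whose influence is far below that of the class being sampled. We avoid the charge with a second table, used only in the analysis, in which most such seeds do not occur at all.

\begin{lemma}\label{lem:class}
Let $H\subseteq V$ and $s>0$ satisfy $\sigma(h)\ge s$ for all $h\in H$, and let $30\ell\le L\le n$. For each $v$ with $M_v=P(v,H)>0$, resample the weights from $H$ into $v$ as in Algorithm~\ref{alg:sample}, using $N_v\ge L(1+\sigma(v)M_v/s)$ draws. Leave all other weights unchanged. With probability at least $1-n^{-4}$, the new influence function satisfies
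\[
\bigl|\ts(K'\mid K)-\sigma(K'\mid K)\bigr|\le\lambda\,\sigma(K'\mid K)+\frac{O(\ell^3)}{\lambda L}\,\pi(K')
\]
for all $K\subseteq K'\subseteq V$ and all $\lambda\in(0,1]$.
\end{lemma}
\begin{proof}
We may assume $H\ne\emptyset$ and $1\le s\le n$. Put $\tau=30\ell$.

Generate the walk as follows. Draw an excursion from $o$ and follow it. When an excursion exits at $v$, draw a \emph{jump} $h\in H$ with probability $P(v,h)/M_v$, and continue with an excursion from $h$. Stop as soon as a vertex would repeat or an excursion ends without exiting. This procedure has an excursion source for each $h\in H\cup\{o\}$, used with probability at most $\sigma(h)/n$. It has a jump source for each $v$ with $M_v>0$, used with probability $\sigma(v)M_v/n$. No source is used twice.

The resampling in the statement replaces the jump sources by a table $Z$. It does not change the excursion sources, since it preserves every $M_v$.

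\emph{The auxiliary table.} Independently of $Z$, draw a table $\omega$ with $\lceil12\tau\sigma(h)/s\rceil\le13\tau\sigma(h)/s$ excursions from each $h\in H\cup\{o\}$. Let $U$ be the set of vertices that occur in $\omega$. By Lemma~\ref{lem:exc},
\begin{equation}\label{eq:U}
\Pr[v\in U]\le\frac{13\tau}s\sum_h\sigma(h)\,a(h,v)\le\frac{39\tau\ell}s\,\sigma(v).
\end{equation}
Apply Lemma~\ref{lem:table}(b) to $\omega$, treating jumps as coins. Take $N=\lceil\tau n/s\rceil\le2\tau n/s$ and $\lambda=1$. Let $\mathcal G$ consist of the indicators that a given jump source is used, each with cost $\tau$. Then $\Ex\,\xi\le n^{-19}$. Call $\omega$ \emph{good} if $\xi(\omega)\le1/n$; this fails with probability at most $n^{-18}$. When excursions are drawn from a good $\omega$, jump source $v$ is used with probability
\begin{equation}\label{eq:q}
q_v\le\bigl(2\sigma(v)M_v+3s\bigr)/n .
\end{equation}

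\emph{A fixed auxiliary table.} Let $\sigma_\omega(K'\mid K)$ be $n$ times the probability that the procedure meets $K'$ and misses $K$, when excursions are drawn from $\omega$. Let $\ts_\omega(K'\mid K)$ be the same quantity when jumps are also drawn from $Z$. In both cases the path stays in $U$, so both quantities depend only on $K\cap U$ and $K'\cap U$.

For good $\omega$, apply Lemma~\ref{lem:table}(b) to $Z$, treating the choices from $\omega$ as coins. Take $N=\lfloor Ln/(18s)\rfloor\ge Ln/(36s)$. Then $6Nq_v\le N_v$ by \eqref{eq:q}, and $N_v\ge L\ge\tau$. Let $\mathcal G$ consist of the indicators of meeting $K'$ and missing $K$, for $K\subseteq K'\subseteq U$ with $K'\ne\emptyset$, with cost $\tau|K'|$. There are at most $(2n)^k$ pairs with $|K'|=k$. So the resulting error term $\xi_\omega(Z)$ has mean at most $n^{-19}$, and for all $K\subseteq K'\subseteq V$ and $\lambda\in(0,1]$,
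\begin{equation}\label{eq:fixed}
\bigl|\ts_\omega(K'\mid K)-\sigma_\omega(K'\mid K)\bigr|\le\lambda\,\sigma_\omega(K'\mid K)+\frac{72\tau s}{\lambda L}\,|K'\cap U|+n\,\xi_\omega(Z).
\end{equation}
For bad $\omega$, set $\xi_\omega=1$, so that \eqref{eq:fixed} still holds.

\emph{Averaging.} Fix $Z$ and average \eqref{eq:fixed} over $\omega$. By Lemma~\ref{lem:table}(a), $\sigma_\omega$ and $\ts_\omega$ average to $\sigma$ and $\ts$. Using \eqref{eq:U},
\[
\bigl|\ts(K'\mid K)-\sigma(K'\mid K)\bigr|\le\lambda\,\sigma(K'\mid K)+\frac{72\cdot39\,\tau^2\ell}{\lambda L}\,\pi(K')+n\,\Ex_\omega\xi_\omega(Z).
\]
The last term does not depend on $K$, $K'$ or $\lambda$, and its mean over $Z$ is at most $2n^{-17}$. With probability at least $1-n^{-4}$ it is at most $1/n$. Finally, $1/n\le\pi(K')/(\lambda L)$ for nonempty $K'$, and the claim is trivial for empty $K'$.
\end{proof}

\subsection{Putting the Pieces Together}

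\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $L>n$, then $P$ has at most $nL$ arcs and we are done. Assume $L\le n$.

\emph{Size.} The sum $\sum_v\sigma(v)P(v,u)$ is $n$ times the expected number of steps into $u$ that the chain takes from positions of $R$. There are no such steps unless $u\in R$. There are at most two: one that adds $u$ to $R$, and one that ends $R$. So the sum is at most $2\sigma(u)$, and
\[
\sum_{v,j}N_{v,j}\le(L+1)nJ+2\kappa^2L\sum_u\frac{\sum_v\sigma(v)P(v,u)}{\sigma(u)}=O(\kappa^2nL\ell).
\]

\emph{Additive error.} Sample the classes one at a time. Let $\sigma_j$ be the influence function before $H_j$ is sampled, so $\sigma_0=\sigma$ and $\sigma_J=\ts$. We show by induction that, with probability at least $1-jn^{-4}$,
\begin{equation}\label{eq:add}
\bigl|\sigma_i(K'\mid K)-\sigma(K'\mid K)\bigr|\le\lambda\,\sigma(K'\mid K)+\frac\beta\lambda\,\pi(K')
\end{equation}
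for all $i\le j$, $K\subseteq K'$ and $\lambda\in(0,1]$, where $\beta=O(\kappa^2\ell^5/L)$. For large $C$ we have $\beta\le1/16$. Taking $K=\emptyset$, $K'=\{v\}$ and $\lambda=1/4$ in \eqref{eq:add} then gives $\sigma(v)/2\le\sigma_i(v)\le2\sigma(v)$.

Given these bounds for $i=j$, Lemma~\ref{lem:class} applies to $H_j$ in the current network, with $s=2^j/(2\kappa)$ and with $L/(4\kappa^2)$ in place of $L$. Write $d_i=\sigma_i(K'\mid K)$. If all applications so far succeed, then
\[
|d_{i+1}-d_i|\le\nu d_i+b\,\pi(K')/\nu\qquad(i\le j,\ \nu\in(0,1]),
\]
where $b=O(\kappa^2\ell^3/L)$. Choose $\nu=\lambda/(2J)$. Unrolling the recursion and using $(1+\nu)^J\le2$ gives
\[
|d_{j+1}-d_0|\le2J\bigl(\nu d_0+b\,\pi(K')/\nu\bigr).
\]
This is \eqref{eq:add} with $\beta=4J^2b$, and the induction is complete. The total failure probability is at most $Jn^{-4}\le n^{-2}$.

Let $\tilde\pi(K)=\sum_{v\in K}\ts(v)$, so $\pi\le2\tilde\pi$. From \eqref{eq:add} and $1/(1+\lambda)\ge1-\lambda$ we obtain
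\begin{align}
\ts(K'\mid K)&\ge(1-\lambda)\,\sigma(K'\mid K)-2\beta\,\pi(K')/\lambda,\label{eq:one}\\
\sigma(K'\mid K)&\ge(1-\lambda)\,\ts(K'\mid K)-2\beta\,\tilde\pi(K')/\lambda.\label{eq:other}
\end{align}

\emph{Relative error.} Fix any $S$ and let $r=\lceil\log_2(16/\eps)\rceil$. Let $K_0=\emptyset$. For $1\le i\le r$, let $K_i$ be the union of the sets given by Lemma~\ref{lem:core} for $\delta=2^{-1},\dots,2^{-i}$. Then, with $A=O(\ell^2)$,
\[
\sigma(K_r)\ge(1-2^{-r})\,\sigma(S),\qquad\sigma(K_i\mid K_{i-1})\le2^{1-i}\sigma(S),\qquad\pi(K_i)\le A4^i\sigma(S).
\]
Apply \eqref{eq:one} to each pair $K_{i-1}\subseteq K_i$ with $\lambda=3^{i-r}$, and add:
\begin{align*}
\ts(S)\ge\ts(K_r)&\ge\Bigl(1-2^{-r}-\sum_{i=1}^r3^{i-r}2^{1-i}-2\beta A\sum_{i=1}^r3^{r-i}4^i\Bigr)\sigma(S)\\
&\ge\bigl(1-7\cdot2^{-r}-8\beta A4^r\bigr)\,\sigma(S).
\end{align*}
For large $C$ we have $\beta A\le8^{-r-1}$, and so $\ts(S)\ge(1-\eps/2)\,\sigma(S)$.

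Lemma~\ref{lem:core} also applies to $\tilde P$. The sets it produces depend on the sample, but \eqref{eq:other} holds for all pairs of sets at once. The same calculation therefore gives $\sigma(S)\ge(1-\eps/2)\,\ts(S)$, and hence $\ts(S)\le(1+\eps)\,\sigma(S)$.

\emph{Acyclic networks.} If $P$ is acyclic, so is $\tilde P$, and $\pi(K_i)\le A2^i\sigma(S)$ with $A=O(\ell)$. Let $r$ be the least positive integer with $2^r/r\ge10/\eps$, and use $\lambda=2^{i-r}$. The relative loss is at most $(1+2r)2^{-r}+2r\beta A2^r$. This is at most $\eps/2$ when $\beta A\le4^{-r}$. Since $L\le n$ implies $r=O(\ell)$, the stated value of $L$ suffices.
\end{proof}

Algorithm~\ref{alg:mr} computes the estimates and the sketch with one machine per vertex.

\begin{algorithm}[ht]
\caption{Distributed construction}\label{alg:mr}
Let $t=\lceil C'\ell\rceil$ for a large constant $C'$.

\textbf{Round 1:} Machine $v$ collects the arcs entering $v$. It sends every machine $t$ independent samples of the parent of $v$, where a sample may be ``none''.

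\textbf{Round 2:} Machine $u$ now has $t$ independent parent maps and follows the walk from $u$ in each. It tells each machine $v$ how many of these walks contain $v$.

\textbf{Round 3:} Machine $v$ adds its counts, divides by $t$, and sends the result $\hs(v)$ to all machines.

\textbf{Round 4:} Machine $v$ performs the draws of Algorithm~\ref{alg:sample} for $v$, with $\kappa=2$, and sends the resulting arcs to a coordinator.

\textbf{Round 5:} The coordinator assembles $\tilde P$ and runs any desired optimization on it.
\end{algorithm}

\begin{theorem}\label{thm:mr}
With probability at least $1-1/n$, Algorithm~\ref{alg:mr} produces an $\eps$-sketch with $O(n\eps^{-3}\log^8n)$ arcs, using load $\tO(n/\eps^3)$.
\end{theorem}
\begin{proof}
The number $t\hs(v)$ is a sum of independent indicators with mean $t\sigma(v)\ge t$. By the Chernoff bound, the $\hs(v)$ are $2$-estimates with probability at least $1-n^{-2}$. Now apply Theorem~\ref{thm:main}. Apart from the sketch, each machine sends and receives $O(nt)$ words.
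\end{proof}

The total communication is $\tO(n^2)$, which is near-linear in the input size only for dense networks.

\section{Algorithms for RAM Model}\label{sec:ram}

Running $O(\ell)$ walks from each vertex gives $2$-estimates, and hence the sketch of Theorem~\ref{thm:mr}, in $\tO(n^2)$ time. To go faster, we stop simulating walks through vertices whose influence has already been estimated.

\begin{theorem}
With probability at least $1-1/n$, an $\eps$-sketch with $n^{1+o(1)}\eps^{-3}$ arcs can be computed in time $\tO(m)+n^{1+o(1)}\eps^{-3}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to find $n^{o(1)}$-estimates. Put $T=6\ell\cdot2^{\sqrt{\log_2n}}$, $s_i=n/T^i$ and $\kappa_i=(6\ell)^i$. After $i$ phases we will have a set $H$ with $\kappa_i$-estimates for its vertices, such that $\sigma(v)\le\kappa_is_i$ for all $v\notin H$. Initially $H=\emptyset$. Once $i>\sqrt{\log_2n}$ we have $\kappa_is_i<1$, so $H=V$. At that point $\kappa_i=n^{o(1)}$.

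Consider phase $i+1$, with $H\ne V$. Set $\hs(o)=n$, and for $v\notin H$ let
\[
y(v)=\sum_{h\in H\cup\{o\}}\hs(h)\,a(h,v).
\]
Lemma~\ref{lem:exc} gives $\sigma(v)/\kappa_i\le y(v)\le3\ell\kappa_i\sigma(v)$. Let $t=C'\ell/s_{i+1}$. From each $h\in H\cup\{o\}$, launch a Poisson number of excursions with mean $t\hs(h)$. For $h\in H$ we generate only those that take a step, by multiplying the mean by $P(h,V\setminus H)$ and conditioning the first step.

The number of excursions containing $v\notin H$ is Poisson with mean $ty(v)$. If this count is at least $C'\ell$, add $v$ to $H$ at the end of the phase, with estimate equal to the count divided by $t$. With probability at least $1-n^{-3}$, every new estimate is within a factor $2$ of $y(v)$, and every vertex left out has $y(v)\le2s_{i+1}$. This restores the invariant.

Building constant-time samplers for the phase takes $O(m+n)$ time. The expected number of visits to vertices outside $H$ is $\sum_{v\notin H}ty(v)=O(n\ell^2\kappa_i^2T)$. Since $\kappa_is_i\ge1$, the expected number of launches from $o$ is $tn=O(n\ell\kappa_iT)$. Both are $n^{1+o(1)}$, and Poisson tail bounds give the same with high probability. Every other generated excursion can be charged to a visit.
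\end{proof}

\section{Algorithms for Streams}\label{sec:stream}

Theorem~\ref{thm:onepass} rules out one pass. With more passes, a sketch of a damped network supplies estimates for a slightly less damped one. Kapralov et al.~\cite{KLMMS} use a similar chain of coarse approximations for spectral sparsifiers.

\begin{theorem}
With probability at least $1-1/n$, an $\eps$-sketch with $O(n\eps^{-3}\log^8n)$ arcs can be computed in $O(\log^2n)$ passes and $\tO(n/\eps^3)$ space.
\end{theorem}
\begin{proof}
Given estimates, Algorithm~\ref{alg:sample} takes two passes: one for the sums $P(v,H_j)$, and one for weighted reservoir sampling.

Let $\sigma^\theta$ be the influence function of $e^{-\theta}P$. By \eqref{eq:walk}, $\sigma^\theta(v)=\sum_{k<n}c_ke^{-\theta k}$, where $c_k\ge0$, $c_0=1$ and $\sum_kc_k\le n$. For $\theta=\ln n$, the all-ones vector therefore gives $2$-estimates. For $\theta'=(1-1/\ell)\theta$, H\"older's inequality gives
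\[
\sigma^\theta(v)\le\sigma^{\theta'}(v)\le\sigma^\theta(v)^{1-1/\ell}\,n^{1/\ell}\le e\,\sigma^\theta(v).
\]
Build a $\frac12$-sketch of $e^{-\theta}P$, and compute $2$-estimates for the sketch by simulating walks in memory. These are $4e$-estimates for $e^{-\theta'}P$. After $O(\ell^2)$ repetitions we reach $\theta\le1/n$, where $\sigma^\theta(v)\le\sigma(v)\le e\,\sigma^\theta(v)$. One more application of Theorem~\ref{thm:main} gives the sketch of $P$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section apply to any bit string from which the influence of all seed sets can be approximated. The first shows that Theorem~\ref{thm:main} is optimal for acyclic networks up to logarithmic factors, since weights can be rounded down to $O(\log n)$ bits with negligible effect. It adapts the counting approach used for cut sketches~\cite{CKST}, and its proof is in the appendix.

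\begin{theorem}\label{thm:lt}
For $n^{-1/2}\le\eps\le10^{-3}$, approximating all influences of an acyclic linear threshold network within $1\pm\eps$ requires $\Omega(n/\eps^2)$ bits.
\end{theorem}

In the \emph{undirected independent cascade model}, each edge is live independently with a given probability, and $\sigma(S)$ is the expected number of vertices connected to $S$ by live edges. One might expect Theorem~\ref{thm:main} to extend to every model with few live edges, or at least to symmetric ones. It does not. Our construction resembles the use of induced matchings in lower bounds for hypergraph cut sketches~\cite{KKTY}.

\begin{theorem}\label{thm:ic}
There is $c>0$ such that, for infinitely many $n$, approximating all influences within a factor $n^c$ in the undirected independent cascade model requires $\Omega(n^{1+c})$ bits. This holds even when the expected number of live edges is at most $n$.
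\end{theorem}
\begin{proof}
Let $D$ be a large multiple of $200$, let $q=2^D$, and let $d=q^{1/200}$. Choose $E_1,\dots,E_d\subseteq[D]$ of size $D/2$ with pairwise intersections of size at most $0.3D$. Random sets work, since by Hoeffding's inequality a pair fails with probability at most $e^{-D/100}<d^{-2}$.

For each $j\in[d]$ and $y\in\{0,1\}^{E_j}$ there is a \emph{hub} $(j,y)$, joined with probability $1$ to $W=q^{1.2}$ private leaves. For each $x\in\{0,1\}^D$ there are $q$ \emph{probes} labeled $x$. Thus $n=(1+o(1))q^2$. A probe labeled $x$ may have a $j$th edge, of probability $1/q$, to the hub $(j,x|_{E_j})$. The expected number of live edges is at most $dq+d\sqrt q\,W\le n$.

For each $j$, divide the probes into $\sqrt q$ blocks of size $q^{1.5}$ according to their labels outside $E_j$. A block has $2^{\Omega(q^{1.5})}$ subsets with pairwise symmetric differences of size at least $q^{1.5}/4$. In each block, choose one of these subsets to be the probes that have their $j$th edge. Making these choices for all $j$ gives $2^{\Omega(dq^2)}$ networks.

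Two of these networks choose different subsets $F,F'$ in some block for some $j$. We may assume that $S=F'\setminus F$ has size at least $q^{1.5}/8$.

In the network that chose $F'$, the hub $(j,y)$ is adjacent to $t_y\le q$ seeds, where $\sum_yt_y=|S|$. It is reached with probability at least $1-(1-1/q)^{t_y}\ge t_y/(2q)$. So the influence of $S$ is at least $W|S|/(2q)\ge q^{1.7}/16$.

In the network that chose $F$, no seed has its $j$th edge. The labels in $S$ agree outside $E_j$, so $S$ is adjacent to at most $dq^{0.3}$ hubs. A hub has at most $q^{1.5}$ adjacent probes. The total probability of its two-edge paths to other hubs is thus at most $q^{1.5}d/q^2\le\frac12$. Summing over simple paths, the expected size of its live component is at most $2(W+1+\sqrt q)\le4W$. So the influence of $S$ is at most $q^{1.5}+4Wdq^{0.3}\le5dq^{1.5}$.

The two values differ by a factor of at least $q^{0.195}/80$. With $c=1/400$, this exceeds $n^{2c}$, so no two networks can share a summary. Some summary therefore has $\Omega(dq^2)=\Omega(n^{1+c})$ bits.
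\end{proof}

\section{Conclusions}

Every linear threshold network is approximated, on all seed sets at once, by a subnetwork of near-linear size, while undirected independent cascade networks have no such summary. Three questions remain. For networks with cycles, the right dependence on $\eps$ lies between $\eps^{-2}$ and $\eps^{-3}$. We do not know whether $\tO(n)$ arcs can be reached in $\tO(m+n)$ time, or in a constant number of rounds with near-linear total communication. Finally, we have not optimized the logarithmic factors or run experiments, so the value of $L$ needed in practice is unknown.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lt}]
Let $d=\lfloor(100\eps)^{-2}\rfloor$. A matrix $Y\in\{0,1\}^{B\times A}$ with $|A|=|B|=d$ defines an acyclic network on $A\cup B$ by $P(b,a)=Y_{ba}/d$. For $A'\subseteq A$ and $B'\subseteq B$,
\[
\sigma\bigl(A'\cup(B\setminus B')\bigr)=|A'|+d-|B'|+\frac1d\sum_{b\in B',\,a\in A'}Y_{ba}\le2d .
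\]
There are $2^{\Omega(d^2)}$ matrices that pairwise differ in at least $d^2/4$ entries. Let $\Delta$ be the difference of two of them, with $k_b$ nonzero entries in row $b$. For a uniformly random sign vector $z$, Khintchine's inequality gives
\[
\Ex\,\|\Delta z\|_1\ge\sum_b\sqrt{k_b/2}\ge\sum_b\frac{k_b}{\sqrt{2d}}\ge\frac{d^{3/2}}6 .
\]
So $y^{\top}\Delta z\ge d^{3/2}/6$ for some sign vectors $y$ and $z$. On one of the four rectangles defined by these signs, the entries of $\Delta$ sum to at least $d^{3/2}/24$ in absolute value. The corresponding seed set has influences in the two networks that differ by at least $\sqrt d/24>4\eps d$. No single answer is a $(1\pm\eps)$-approximation to both.

Take disjoint unions of $\lfloor n/(2d)\rfloor$ such networks, padded with isolated vertices. This gives $2^{\Omega(nd)}$ networks, no two of which can share a summary.
\end{proof}

\end{document}
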